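# On the Exact Linearization of Quadratic Followers in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel problems with rational data in which the follower solves a convex quadratic optimization problem (QP) whose linear cost and right-hand side depend affinely on the leader's decision. The feasible sets are assumed to be non-empty and bounded. We ask when this QP can be replaced by a linear program (LP), with auxiliary follower's variables, that has the leader's decision only in its right-hand side and yields exactly the same reactions. We show that this is possible if and only if the reaction set depends continuously on the leader's decision, and that the LP can then be computed in polynomial time. The condition holds for every strictly convex follower. No leader's variables are added, so the locally optimal leader's solutions are unchanged. For a strictly convex, box-constrained follower with $n$ variables and condition number $\kappa$, we give an explicit LP with $O(n^2\log(2n\kappa))$ variables and constraints. We also show that ReLU networks with rational weights need exponential encoding length for the same task.

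## 1 Introduction

This paper concerns bilevel problems with a convex quadratic lower level:

$$\max_x\quad \Phi(x,y)\tag{BQP-a}$$

$$\text{s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^{n_1}\mid A_1x\le b_1\},\tag{BQP-b}$$

$$y\in\mathcal R(x):=\operatorname*{argmin}_{\hat y}\{\tfrac12\hat y^\top Q\hat y+(Cx+d)^\top\hat y\mid \hat y\in\mathcal P(x)\}.\tag{BQP-c}$$

Here $\mathcal P(x):=\{y\in\mathbb R^{n_2}\mid A_2x+By\le b_2\}$, all matrices and vectors are rational, $Q$ is symmetric positive semidefinite, and $\Phi$ is continuous. We call $\mathcal R(x)$ the *reaction set*. If $Q=0$, $C=0$ and $\Phi$ is linear, we obtain a bilevel linear optimization problem (BLP). Quadratic followers arise, for instance, when the lower level fits a least-squares model or computes an optimal control. We make two standard assumptions throughout.

**Assumption 1 (A1).** *$\mathcal X$ is a non-empty polytope.*

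**Assumption 2 (A2).** *$\mathcal P(x)$ is a non-empty polytope for every $x\in\mathcal X$.*

**Reformulations and local optimality.** A leader's decision is *locally optimal* if it is a local maximizer over $\mathcal X$ of $\max_{y\in\mathcal R(x)}\Phi(x,y)$ in the optimistic case, or of $\min_{y\in\mathcal R(x)}\Phi(x,y)$ in the pessimistic case. Prokopyev and Ralphs [2025] prove that finding such a decision is NP-hard for BLPs. Their proof writes a QP as a BLP. The leader chooses the variables of the Karush-Kuhn-Tucker (KKT) system, and the follower computes coordinatewise minima that measure the violation of complementarity. They conclude by pointing to an underlying equivalence between quadratic and bilevel linear optimization.

The same device can be applied to (BQP-c), but it hands the follower's decisions to the leader. This changes the space in which local optimality is measured, and KKT reformulations can have local optima that the original problem lacks [Dempe and Dutta, 2012]. We ask whether the QP can be removed while the leader's problem stays as it is.

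**Linear followers.** A *linear follower* is a rational LP

$$\mathcal L(x):=\operatorname*{argmin}_z\{c^\top z\mid \hat Ax+\hat Bz\le\hat b\}$$

whose feasible region is non-empty and bounded for all $x\in\mathcal X$. Its objective and its matrices do not depend on $x$. It *reproduces* $\mathcal R$ if $z=(y,y')$ and

$$\mathcal R(x)=\{y\mid (y,y')\in\mathcal L(x)\text{ for some }y'\}\qquad\text{for every real }x\in\mathcal X.\tag{1}$$

Under (1), the two followers give the leader the same optimistic objective and the same pessimistic objective, for every $\Phi$. They therefore give the same local and global optima.

For a small example, let $\mathcal X=[0,3]$ and let the follower minimize $(y-x)^2$ over $[1,2]$. This follower is reproduced by

$$\min\{2y'-y\mid x\le y'\le3,\ y'\ge1,\ 0\le y\le y',\ y\le2\},$$

whose solution is $y'=\max\{x,1\}$ and $y=\min\{y',2\}$. In general, the reaction has exponentially many affine pieces. One small LP must match all of them exactly, including at points arbitrarily close to their boundaries.

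**Related work.** The solution of a strictly convex parametric QP is continuous and piecewise affine; see Bemporad et al. [2002]. Hempel et al. [2013] show that every continuous piecewise affine map is obtained from some parametric LP, whose size grows with the number of pieces. Basu et al. [2021] characterize the sets that BLPs represent when auxiliary leader's variables are allowed. Ben-Tal and Nemirovski [2001] approximate convex quadratic constraints to accuracy $\epsilon$ by LPs of size proportional to $\log(1/\epsilon)$. Mangasarian [1976] solves linear complementarity problems exactly by a single LP for special classes of matrices. To our knowledge, no exact construction of polynomial size was known for general positive definite $Q$, even with box constraints.

The closest line of work concerns exact computation by ReLU networks and $(\max,+,-)$-circuits [Hertrich and Sering, 2024, Hertrich and Loho, 2024]. A recent preprint [VEF, 2026] derives such circuits of polynomial size from efficient optimization algorithms, in particular for the support function of the matching polytope. Our Theorem 3 is a simulation result of the same kind, and we claim no novelty for its special case of integer slopes. Such circuits, however, cannot reproduce quadratic followers with polynomial encoding length; see Proposition 1.

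**Contribution and outline.** Our main result shows that discontinuity is the only obstacle. Continuity of $\mathcal R$ refers to the Hausdorff distance.

**Theorem 1.** *Assume A1 and A2.*

*(i) Some linear follower reproduces $\mathcal R$ if and only if $\mathcal R$ is continuous on $\mathcal X$.*

*(ii) There is a deterministic polynomial-time algorithm that, given an instance for which $\mathcal R$ is continuous, outputs such a linear follower.*

*(iii) $\mathcal R$ is continuous whenever the columns of $C$ lie in the range of $Q$. This includes the case that $Q$ is positive definite and the case $C=0$.*

No constraint qualification is required, and $\mathcal R(x)$ need not be a singleton. For example, the Euclidean projection of a point of a given box onto a rational polytope, given by inequalities, is part of the solution of one polynomial-size LP that has the point in its right-hand side. If $\Phi$ is linear, every problem covered by (ii) is a BLP with the same leader's objective function on the same set $\mathcal X$. Continuity can fail, as it does for $\min\{xy\mid0\le y\le1\}$ with $x\in[-1,1]$.

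Section 2.1 shows how to merge a sequence of LPs into one follower. Section 2.2 identifies an operation, exact division, that LPs perform cheaply and ReLU networks do not. Section 2.3 gives a separate and much smaller construction for box constraints. Section 3 proves Theorem 1 and extends it to equilibrium followers with a unique outcome. Section 4 concludes.

**Additional notation.** We write $[n]:=\{1,\dots,n\}$, $e$ for the all-ones vector, $v^+$ for the componentwise positive part of $v$, and $\|v\|_Q^2:=v^\top Qv$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. A vector has *height at most $H$* if it equals $p/q$ for an integer vector $p$ with $\|p\|_\infty\le H$ and some $q\in[H]$. Standard facts on encoding lengths, linear programming and integer linear algebra are taken from Schrijver [1986].

## 2 Preliminaries and related observations

### 2.1 Chains of LPs

A *chain* is a sequence of $k$ rational LPs. The $i$-th LP minimizes $c_i^\top z^i$ over its own variables $z^i$, subject to linear constraints in $(x,z^1,\dots,z^i)$, where $x$ and the earlier variables are fixed. A *run* at $x$ is a sequence $(z^1,\dots,z^k)$ in which every $z^i$ is optimal given its predecessors.

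The chain is *well posed* if, for every $x\in\mathcal X$ and every partial run, the next LP has a non-empty and bounded optimal set. It is *single-valued* if this set is always a singleton.

An affine assignment is a single-valued step. So is $\min\{a,b\}=\max\{t\mid t\le a,\ t\le b\}$, which is essentially the follower used by Prokopyev and Ralphs [2025], and so is $\max\{a,b\}$.

We use the following result of Sugishita and Carvalho [2025, Lemma 6]. Let $M$ and $c_1,\dots,c_k$ be integral, let $\Delta$ be the largest absolute value of a subdeterminant of $M$, and let $W\ge3\Delta\max_i\|c_i\|_1$. Then, for every real $b$, the lexicographic minimizers of $(c_1^\top z,\dots,c_k^\top z)$ over $\{z\mid Mz\ge b\}$ are exactly the minimizers of $\sum_iW^{k-i}c_i^\top z$.

**Lemma 1.** *From a well-posed chain one can compute, in polynomial time, a linear follower such that every element of $\mathcal L(x)$ is a run at $x$. Its constraints are those of the chain and bounds on the variables. If the first $k-1$ LPs form a single-valued chain, then $\mathcal L(x)$ is the set of all runs.*

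*Proof.* A bounded optimal set is the convex hull of vertices of the feasible region. By Cramer's rule, $\|z^i\|_\infty\le\Gamma(1+\|(x,z^1,\dots,z^{i-1})\|_\infty)$ in every run, for a number $\Gamma$ of polynomial encoding length. By A1, all runs lie in one box of polynomial encoding length. Impose this box and all constraints of the chain. After clearing denominators, the cited result gives one objective whose minimizers are the lexicographic minimizers.

Let $z$ be such a minimizer, and suppose that $i$ is the first index for which $z^i$ is not optimal given its predecessors. Complete $(z^1,\dots,z^{i-1})$ to a run. This run is feasible and lexicographically better than $z$, a contradiction.

Under the last hypothesis, all runs have the same $k$ objective values. Hence all of them are lexicographic minimizers. □

### 2.2 Minima and maxima are not enough

A *min-max program* is a chain that uses only rational affine assignments, minima and maxima. ReLU networks with rational weights and $(\max,+,-)$-circuits are of this form.

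**Proposition 1.** *Let $x=(r,u_0,\dots,u_{n-1})\in[0,1]^{n+1}$. Every min-max program that computes the solution of the strictly convex QP*

$$\min_y\Big\{\sum_{i=0}^{n-1}2^{-i}y_i^2+(r-e^\top y)^2\ \Big|\ 0\le y\le u\Big\}$$

*has encoding length $\Omega(2^n)$.*

*Proof.* Fix $u\in\{0,1\}^n$ and put $q:=1+\sum_i2^iu_i$. The point $y_i=2^iu_ir/q$ is feasible and satisfies $r-e^\top y=r/q$. The partial derivative vanishes for every $i$ with $u_i=1$, so this point is optimal.

On some interval of values of $r$, every minimum and maximum of the program selects a fixed argument. There, the slope $1/q$ of $r-e^\top y$ is an integer polynomial in the constants of the program. Every $q\in[2^n]$ occurs for some $u$, so every prime up to $2^n$ divides the denominator of some constant. By Chebyshev's bound, the product of these primes has $\Omega(2^n)$ bits. □

An LP, in contrast, can divide by an integer that is given by its bits.

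**Lemma 2.** *For all real $r,v_0,\dots,v_m$, the LP*

$$\min_{t,s}\Big\{t\ \Big|\ t+\sum_{i=0}^m2^is_i\ge r,\quad s_i\le t,\ s_i\le v_i\ \text{ for all }i\Big\}\tag{2}$$

*has a unique optimal solution. If $0\le r\le h$ and $v_i=\beta_ih$ with $\beta_i\in\{0,1\}$, then $t=r/(1+\sum_i2^i\beta_i)$.*

*Proof.* The function $t\mapsto t+\sum_i2^i\min\{t,v_i\}$ is an increasing bijection of $\mathbb R$. The optimal $t$ is the preimage of $r$, and this value forces $s_i=\min\{t,v_i\}$. For $0\le t\le h$ we have $\min\{t,\beta_ih\}=\beta_it$, which gives the formula. □

### 2.3 An explicit reformulation for box constraints

**Theorem 2.** *Assume A1 and A2. Let $Q\in\mathbb Q^{n\times n}$ be positive definite with condition number $\kappa$, and let $\mathcal P(x)=\{y\mid\ell(x)\le y\le u(x)\}$ with $\ell$ and $u$ affine. Then one can compute, in polynomial time, a linear follower with $O(n^2\log(2n\kappa))$ variables and constraints that reproduces $\mathcal R$.*

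We alternate between two LPs. The first reduces the current error by a fixed factor. The second makes the error drop to the next magnitude that occurs among the optimal slacks and multipliers, however small it is. There are only $O(n)$ such magnitudes.

Treating one magnitude at a time goes back to Tardos [1986]; see also Granot and Skorin-Kapov [1990] and Vavasis and Ye [1996]. Those algorithms test which entries are large and branch on the answer. A chain has no such tests, and Lemma 4 replaces them.

After scaling the objective and increasing $\kappa$ by a constant factor, we may assume that $I\preceq Q\preceq\kappa I$ with $\kappa$ an integer. Suitable powers of two are found by testing positive semidefiniteness. Fix $x$, let $y^*$ be the follower's solution, and put $s(y):=Qy+Cx+d$. For $y\in\mathcal P(x)$, define

$$r(y):=y-\operatorname{proj}_{\mathcal P(x)}(y-s(y)).$$

We need the following error bound; see Pang [1987]:

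$$\|y-y^*\|_2\le2n\kappa\,\|r(y)\|_\infty.\tag{3}$$

To verify it, write $r=r(y)$ and $\delta=y-y^*$. The optimality conditions of the projection and of $y^*$ give $(s(y)-r)^\top(\delta-r)\le0\le s(y^*)^\top(\delta-r)$. Thus $(Q\delta-r)^\top(\delta-r)\le0$, and so $\|\delta\|_2^2\le\delta^\top Q\delta\le(1+\kappa)\|r\|_2\|\delta\|_2$.

**Lemma 3.** *There is a chain with $O(n\log(2n\kappa))$ variables and constraints with the following property. Given $y^0\in\mathcal P(x)$ and $t\ge\|r(y^0)\|_\infty$, its optimal sets are non-empty and bounded, and every run produces $\tilde y\in\mathcal P(x)$ with $\|\tilde y-y^*\|_2\le t/(4\kappa)$.*

*Proof.* Put $R:=2n\kappa t$ and $U:=n\kappa R$. Using minima and maxima, truncate each entry of $s(y^0)$ to $[-\kappa R,\kappa R]$, and call the result $c$.

By (3), $\|Q(y^*-y^0)\|_\infty\le\kappa R$. If $s_i(y^0)>\kappa R$, then $s_i(y^*)>0$. In that case $y_i^*=\ell_i$ and $c_i+(Q(y^*-y^0))_i\ge0$. The case $s_i(y^0)<-\kappa R$ is symmetric. In the remaining coordinates, $c+Q(y^*-y^0)$ agrees with $s(y^*)$. Hence $y^*$ also minimizes $\|v(y)\|_Q^2$ over $\mathcal P(x)$, where

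$$v(y):=y-y^0+Q^{-1}c.$$

In particular, $\|v(y^*)\|_Q\le\|v(y^0)\|_Q\le\|c\|_2\le U$.

Rescaling an $LDL^\top$ factorization gives $Q=\sum_{i=1}^nD_il_il_i^\top$ with rational $l_i$ and $D_i\in[1,4)$. Let $p$ be the least integer with $2^p\ge8n^3\kappa^3$. We use a homogeneous form of the sawtooth approximation of a square [Yarotsky, 2017, Beach et al., 2022]:

$$\begin{aligned}\min_{y,\varphi}\quad&\sum_{i=1}^nD_i\Big(\varphi_{i0}-\sum_{k=1}^p4^{-k}\varphi_{ik}\Big)\\ \text{s.t.}\quad&y\in\mathcal P(x),\qquad \pm\, l_i^\top v(y)\le\varphi_{i0}\le U,&&i\in[n],\\ &0\le\varphi_{ik}\le2\varphi_{i,k-1},\qquad\varphi_{ik}\le2(U-\varphi_{i,k-1}),&&i\in[n],\ k\in[p].\end{aligned}\tag{4}$$

The feasible region of (4) is bounded. If $U=0$, then $c=0$ and the constraints force $y=y^0=y^*$. Assume now that $U>0$.

Let $\psi(a):=a-a^2/U$. For $a\in[0,U]$ and $0\le a'\le2\min\{a,U-a\}$, we have

$$\psi(a)\ge\tfrac14\big(a'+\psi(a')\big).$$

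Indeed, equality holds for the largest admissible $a'$, and $a'+\psi(a')$ is increasing on $[0,U]$. Iterate this inequality and use $0\le\psi\le U/4$ on $[0,U]$. It follows that the $i$-th bracket in (4) is at least $\varphi_{i0}^2/U$. If each of $\varphi_{i1},\dots,\varphi_{ip}$ in turn is as large as possible, the bracket is at most $\varphi_{i0}^2/U+4^{-p-1}U$.

The choice $y=y^*$, $\varphi_{i0}=|l_i^\top v(y^*)|$ is feasible, since $|l_i^\top v(y^*)|\le\|v(y^*)\|_Q\le U$. Every optimal $\tilde y$ therefore satisfies

$$\|\tilde y-y^*\|_2^2\le\|v(\tilde y)\|_Q^2-\|v(y^*)\|_Q^2\le n4^{-p}U^2.$$

The first inequality uses the optimality of $y^*$ and $Q\succeq I$. Finally, $n2^{-p}U=2n^3\kappa^22^{-p}t\le t/(4\kappa)$. □

Collect the slacks and multipliers in

$$\zeta(y):=\big(y-\ell,\ u-y,\ s(y)^+,\ (-s(y))^+\big)\in\mathbb R^{4n}_+,$$

and put $\zeta^*:=\zeta(y^*)$. Let $\theta(t)$ be the largest entry of $\zeta^*$ that is smaller than $t$, or zero if there is none.

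**Lemma 4.** *Suppose that $\|\tilde\zeta-\zeta^*\|_\infty\le t/4$. Then the LP*

$$\min_{t',y,\alpha,\beta}\Big\{t'\ \Big|\ t'\ge0,\ \ \alpha-\beta=s(y),\ \ 0\le(y-\ell,\,u-y,\,\alpha,\,\beta)\le t'e+2\big(\tilde\zeta-\tfrac t4e\big)^+\Big\}\tag{5}$$

*has a non-empty and bounded optimal set, and every optimal solution satisfies $\|r(y)\|_\infty\le t'\le\theta(t)$.*

*Proof.* If $\zeta_j^*\ge t$, then $2(\tilde\zeta_j-t/4)\ge2\zeta_j^*-t\ge\zeta_j^*$. Hence the point corresponding to $\zeta^*$ is feasible with $t'=\theta(t)$. All other variables are bounded once $t'$ is fixed.

If $\zeta_j^*=0$, then $\tilde\zeta_j\le t/4$, so the $j$-th upper bound in (5) equals $t'$. By complementarity at $y^*$, every feasible point thus satisfies

$$\min\{y_i-\ell_i,\alpha_i\}\le t',\qquad\min\{u_i-y_i,\beta_i\}\le t'\qquad(i\in[n]).$$

If $s_i(y)\ge0$, then $|r_i(y)|=\min\{y_i-\ell_i,s_i(y)\}$ and $s_i(y)\le\alpha_i$. So $|r_i(y)|\le t'$. The case $s_i(y)<0$ is symmetric. □

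*Proof of Theorem 2.* Start with $y^0=\ell$ and $t=\|s(\ell)\|_\infty\ge\|r(\ell)\|_\infty$. One round does the following:

1. Compute $\tilde y$ by Lemma 3.
2. Compute $\tilde\zeta:=\zeta(\tilde y)$ and $(\tilde\zeta-\frac t4e)^+$ by affine assignments and maxima.
3. Solve (5) and replace $(y^0,t)$ by $(y,t')$.

Lemma 4 applies because $\|\tilde\zeta-\zeta^*\|_\infty\le\kappa\|\tilde y-y^*\|_2\le t/4$. It shows that the hypothesis of Lemma 3 holds again in the next round.

Let $\nu(t)$ be the number of positive entries of $\zeta^*$ that are smaller than $t$. If $\nu(t)>0$, then $t'\le\theta(t)<t$ gives $\nu(t')<\nu(t)$. If $\nu(t)=0$, then $t'=0$. After $4n+1$ rounds we therefore have $t=0$, and $y^0=y^*$ by (3).

The chain is well posed, and its description does not depend on $x$. Lemma 1 completes the proof. □

## 3 Proof of the main result

The proof of Theorem 2 tracks the optimal multipliers. With general constraints these can jump as $x$ varies, even if the reaction is continuous. We therefore take a different route, through a result that does not refer to multipliers.

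**Theorem 3.** *Consider a class of instances, each of which specifies a non-empty polytope $\mathcal X$ and a continuous function $f:\mathcal X\to\mathbb R$. Suppose that there are polynomial-time algorithms for the following tasks:*

*(a) given an instance, output a rational inequality description of $\mathcal X$ and a positive integer $H$ in binary;*

*(b) given an instance and a rational $x\in\mathcal X$, output a vector $g$ of height at most $H$ with $f(x)=g^\top(x,1)$.*

*Then one can compute from an instance, in polynomial time, a single-valued chain whose last variable equals $f(x)$ for every real $x\in\mathcal X$.*

The proof of Theorem 1 has three steps.

(i) We describe a procedure that evaluates $f$ at a real point, although it reads only polynomially many digits. It passes through a decreasing sequence of subspaces; see Lemmas 5 and 6 and Proposition 2.

(ii) We implement the procedure by a chain. Reading digits is discontinuous and must sometimes fail. However, only polynomially many subspaces can occur at a given point, so most members of a fixed set of shifted copies succeed. Their median gives Theorem 3.

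(iii) We describe $\mathcal R(x)$ by polynomially many functions to which Theorem 3 applies; see Proposition 3.

Step (i) builds on the point location method of Meyer auf der Heide [1984] and on the use of lattice reduction by Frank and Tardos [1987]. Medians of shifted copies are a known device in approximation by neural networks [Lu et al., 2021].

Fix an instance as in Theorem 3 with $\mathcal X\subseteq\mathbb R^{n-1}$. Put

$$\mathcal K:=\{t(x,1)\mid x\in\mathcal X,\ t>0\},\qquad F(t(x,1)):=tf(x).$$

Let $G\subset\mathbb Q^n$ be the finite set of vectors of height at most $H$. Call $g\in G$ *active* at $\eta\in\mathcal K$ if $g^\top\eta=F(\eta)$. Every point of $\mathcal K$ has an active vector. This holds at rational points by (b), and it extends by continuity because they are dense and $G$ is finite.

We use the parameters

$$\rho_k:=2nH^2(8n)^k\quad(0\le k\le n(n+1)),\qquad\bar\rho:=\rho_{n(n+1)},\qquad T:=2(n\bar\rho)^{n+1},\qquad\epsilon:=2^{-p},$$

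where $p$ is the least integer with $2^p\ge nT$. All have polynomial encoding length. A *test vector* is an $a\in\mathbb Z^n$ with $\|a\|_2\le\rho_0$. The difference of any two members of $G$ is a multiple of a test vector.

**Lemma 5.** *Let $V$ be a subspace and let $\mathcal C\subseteq\mathcal K$ be convex. Suppose that $a^\top\eta\ne0$ for all $\eta\in\mathcal C$ and all test vectors $a\notin V$. If $g$ and $g'$ are each active at some point of $\mathcal C$, then $g-g'\in V$.*

*Proof.* Partition $G$ into classes modulo $V$. For each class, consider the points of $\mathcal C$ at which one of its members is active. These finitely many sets are closed in $\mathcal C$ and cover it. They are also disjoint: if $g$ and $g'$ are active at the same $\eta$, then $(g-g')^\top\eta=0$, so $g-g'\in V$. Since $\mathcal C$ is connected, only one of the sets is non-empty. □

Now fix a real $x\in\mathcal X$ and put $\xi:=(x,1)$. For $0\le k\le n(n+1)$ and $\tau\in(0,\infty]$, define

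$$S(k,\tau):=\operatorname{span}\{a\in\mathbb Z^n\mid\|a\|_2\le\rho_k,\ |a^\top\xi|\le\tau\}.$$

Let $\mathcal S$ be the family of all these subspaces. For fixed $k$ they are nested, so at most $n+1$ of them are distinct. Therefore

$$|\mathcal S|\le(n+1)^3.\tag{6}$$

**Lemma 6.** *Let $V=S(k,\tau)$ with $k\ge n+1$. Let $w:=\Pi_V\xi$ and suppose that $h:=\|w\|_\infty>0$. Let $\tilde w\in\epsilon\mathbb Z^n$ satisfy $\|\tilde w-w/h\|_\infty\le\epsilon$. From $\Pi_V$, $k$ and $\tilde w$ one can compute, in polynomial time, an index $k'$ with $k-n-1\le k'<k$ and a subspace $V'\subsetneq V$ such that:*

*(i) $V'=S(k',\tau')$ for some $\tau'>0$;*

*(ii) if $\|\Pi_V\eta-t\tilde w\|_\infty\le\epsilon t$ for some $t>0$, then $a^\top\eta\ne0$ for all test vectors $a\in V\setminus V'$.*

*Proof.* Equip the lattice $V\cap\mathbb Z^n$ with the Euclidean norm

$$\|a\|_*^2:=\|a\|_2^2+T^2(a^\top\tilde w)^2.$$

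Compute a reduced basis $b_1,\dots,b_m$ by the algorithm of Lenstra et al. [1982]. Its Gram-Schmidt lengths $\mu_1,\dots,\mu_m$ satisfy $\mu_{i+1}\ge\mu_i/\sqrt2$ and $\|b_i\|_*^2\le\sum_{l\le i}\mu_l^2$.

The $n+1$ intervals $(\rho_{k'}/(2n),\,4\rho_{k'}]$ with $k-n-1\le k'<k$ are disjoint. Choose one that contains no $\mu_i$, and write $\rho:=\rho_{k'}$. If $\mu_i>4\rho$, then $\mu_{i+1}>\rho/(2n)$, and hence $\mu_{i+1}>4\rho$. So there is an $m'\ge0$ with $\mu_i\le\rho/(2n)$ for $i\le m'$ and $\mu_i>4\rho$ for $i>m'$.

Put $V':=\operatorname{span}\{b_1,\dots,b_{m'}\}$. A lattice vector whose last non-zero basis coefficient has index $i$ has norm at least $\mu_i$. Thus

$$\|b_i\|_*\le\rho/2\ \text{ for }i\le m',\qquad\|a\|_*>4\rho\ \text{ for integral }a\in V\setminus V'.\tag{7}$$

For $a\in V$ we have $a^\top\xi=a^\top w$. Since $nT\epsilon\le1$, this gives

$$|Ta^\top\tilde w-Ta^\top\xi/h|\le\|a\|_2.\tag{8}$$

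Put $\tau':=\rho h/T$. We claim that

$$V'=\operatorname{span}\{a\in V\cap\mathbb Z^n\mid\|a\|_2\le\rho,\ |a^\top\xi|\le\tau'\}.\tag{9}$$

By (7) and (8), the vectors $b_1,\dots,b_{m'}$ belong to the spanning set on the right. Conversely, every member of that set has $\|a\|_*\le\sqrt5\rho$ by (8), so it lies in $V'$ by (7).

Next, let the columns $a_1,\dots,a_m$ of a matrix $M$ be any basis of $V$ consisting of integer vectors of length at most $\bar\rho$. Then $\det(M^\top M)\ge1$, and all singular values of $M$ are at most $\sqrt n\bar\rho$. The smallest one is therefore at least $(\sqrt n\bar\rho)^{-(n-1)}$. Since $w$ lies in the range of $M$,

$$\max_i|a_i^\top\xi|\ge\|M^\top w\|_2/\sqrt n\ge h(n\bar\rho)^{-n}>\tau'.\tag{10}$$

By (10), the spanning set in (9) contains no basis of $V$. Hence $V'\ne V$.

Applying (10) to a basis taken from the definition of $S(k,\tau)$ gives $\tau>\tau'$. As $\rho\le\rho_k$, every integer vector with $\|a\|_2\le\rho$ and $|a^\top\xi|\le\tau'$ already lies in $V$. The condition $a\in V$ in (9) is thus redundant, which proves (i).

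For (ii), let $a\in V\setminus V'$ be a test vector. Then $\|a\|_2\le\rho$, and (7) gives $T|a^\top\tilde w|>3\rho$. Hence $T|a^\top\eta|=T|a^\top\Pi_V\eta|\ge t(3\rho-\|a\|_2)>0$. □

**The procedure.** Start with $k_0:=n(n+1)$, $V_0:=S(k_0,\infty)=\mathbb R^n$, $w_0:=\xi$ and $g_{-1}:=0$. Stage $j=0,\dots,n-1$ computes $h_j:=\|w_j\|_\infty$. If $h_j=0$, it sets $\gamma_j:=0$ and $w_{j+1}:=0$. Otherwise it proceeds as follows.

1. Obtain any $\tilde w_j\in\epsilon\mathbb Z^n$ with $\|\tilde w_j-w_j/h_j\|_\infty\le\epsilon$.
2. Compute $k_{j+1}$ and $V_{j+1}$ by Lemma 6.
3. Find a rational point $\eta_j$ in
$$\mathcal C_j:=\{\eta\in\mathcal K\mid\text{for each }i\le j\text{ there is }t_i>0\text{ with }\|\Pi_{V_i}\eta-t_i\tilde w_i\|_\infty\le\epsilon t_i\}.$$
Use (b) to find a vector $g_j$ that is active at $\eta_j$.
4. Set $\gamma_j:=(g_j-g_{j-1})^\top w_j$ and $w_{j+1}:=\Pi_{V_{j+1}}w_j$.

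The output is $\sum_j\gamma_j$.

**Proposition 2.** *For any choices in step 1, every $V_j$ belongs to $\mathcal S$, we have $w_j=\Pi_{V_j}\xi$, and the output is $f(x)$. Steps 2 and 3 take polynomial time and use only $k_j$, the matrices $\Pi_{V_i}$ and the vectors $\tilde w_i$ for $i\le j$, besides the instance.*

*Proof.* By induction, $V_j=S(k_j,\tau_j)$ for some $\tau_j$, with $k_j\ge(n-j)(n+1)$, $\dim V_j\le n-j$ and $w_j=\Pi_{V_j}\xi$. In particular, Lemma 6 applies at every stage with $h_j>0$. Each $V_j$ is spanned by integer vectors of length at most $\bar\rho$. Hence $\Pi_{V_j}$ has polynomial encoding length, uniformly in $j$.

The set $\mathcal C_j$ is convex, and it contains $\xi$ by the choice $t_i=h_i$. Its defining system is homogeneous. We may therefore require that each $t_i$ and the last coordinate of $\eta$ are at least one, and find $\eta_j$ by linear programming.

A test vector outside $V_{j+1}$ lies in $V_i\setminus V_{i+1}$ for some $i\le j$. By Lemma 6(ii), Lemma 5 applies to the pair $(V_{j+1},\mathcal C_j)$.

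For $j\ge1$, both $\eta_{j-1}$ and $\eta_j$ lie in $\mathcal C_{j-1}$, so $g_j-g_{j-1}\in V_j$. This is trivially true for $j=0$ as well. Consequently, $\gamma_j=(g_j-g_{j-1})^\top\xi$ at every stage with $h_j>0$.

Let $m$ be the first index with $w_m=0$. Then $1\le m\le n$, and the output telescopes to $g_{m-1}^\top\xi$. Let $g$ be active at $\xi\in\mathcal C_{m-1}$. Lemma 5 gives $g-g_{m-1}\in V_m$, and $V_m$ is orthogonal to $\xi$. The output is therefore $g^\top\xi=f(x)$. □

We turn to the implementation. The number $h_j$ can be arbitrarily small, so a continuous map cannot extract zeros and ones from $w_j/h_j$. We scale the bits by $h_j$ instead, much as Prokopyev and Ralphs [2025] scale their construction by a variable $h$.

A bit $\beta$ is *stored at level $h$* if some variable has the value $\beta h$. A rational number $(p_1-p_2)/q$, with integers $p_1,p_2\ge0$ and $q\ge1$, is stored through the bits of $p_1$, $p_2$ and $q-1$. Put $K:=2n(n+1)^3+1$.

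**Lemma 7.** *There are chains of polynomial size for the following tasks, where $h>0$ and the scalar $w\in[-h,h]$ are among the inputs.*

*(i) Evaluate a given Boolean circuit on bits stored at level $h$.*

*(ii) Move a bit from level $h$ to a given level $h'\in[0,nh]$.*

*(iii) Multiply $w$ by a rational number stored at level $h$.*

*(iv) For a fixed shift $\sigma\in\{0,\dots,K-1\}$, store at level $h$ the digits of some $\tilde w\in\epsilon\mathbb Z$ with $|\tilde w-w/h|\le\epsilon$. For each value of $w/h$, this succeeds for all shifts except at most one.*

*These chains are single-valued for arbitrary real inputs, and they return zero when all inputs are zero.*

*Proof.* (i) Conjunction is a minimum, disjunction is a maximum, and negation is $v\mapsto h-v$. The constants are $0$ and $h$.

(ii) We have $\beta h'=\min\{n\beta h,h'\}$.

(iii) Write $w=w^+-(-w)^+$ and divide each part by $q$ using Lemma 2. Each quotient $t$ lies in $[0,h]$. Its product with an integer $\sum_i2^i\beta_i$ is $\sum_i2^i\min\{t,\beta_ih\}$. Combine the four products with the appropriate signs.

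(iv) Put

$$\omega:=2^p(w/h+1)+\sigma/K\in[0,2^{p+2}).$$

The fractional part of $\omega$ is smaller than $1/K$ for exactly one shift. Assume that $\sigma$ is any other shift. Initialize $r:=K2^p(w+h)+\sigma h$, so that $r=Kh\omega$. For $i=p+1,\dots,0$, compute

$$v_i:=\min\{h,\ (r-K2^ih)^+\},\qquad r\leftarrow r-K2^iv_i.$$

Inductively, $r/(Kh)$ equals $\omega$ with its binary digits above position $i$ removed. If this number is at least $2^i$, then it is at least $2^i+1/K$, and $v_i=h$. Otherwise $v_i=0$. The $v_i$ thus store the digits of $\lfloor\omega\rfloor$, and $\tilde w:=\epsilon\lfloor\omega\rfloor-1$ has the required accuracy.

All four chains use only homogeneous linear assignments, minima, maxima and the LP (2). This gives the last assertion. □

*Proof of Theorem 3.* The discrete data of stage $j$ are $k_j$, $g_{j-1}$, and $\Pi_{V_i}$ and $\tilde w_i$ for $i\le j$. They fit into fields of a fixed polynomial length. By Proposition 2 and the standard simulation of algorithms by circuits, we can construct in polynomial time a Boolean circuit that performs steps 2 and 3. It outputs the updated data and the entries of $g_j-g_{j-1}$ and $\Pi_{V_{j+1}}$. Its behavior on inputs that do not arise from the procedure is irrelevant.

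For each shift $\sigma$, we build one copy of the procedure. Stage $j$ of this copy does the following:

- It computes $h_j$ by maxima and moves all stored bits to level $h_j$ by Lemma 7(ii). This is valid because $h_j\le\|w_{j-1}\|_2\le nh_{j-1}$. At stage $0$, the stored bits are constants.
- It performs step 1 by Lemma 7(iv), with shift $\sigma$ in every coordinate.
- It performs steps 2 and 3 by Lemma 7(i), and step 4 by Lemma 7(iii).

If a correct execution reaches $h_j=0$, then $w_j$ and all moved bits are zero. This stage and all later stages then return zero, as the procedure requires.

Fix $x\in\mathcal X$. Call a shift *bad* if Lemma 7(iv) fails for it on some coordinate of $\Pi_V\xi/\|\Pi_V\xi\|_\infty$, for some $V\in\mathcal S$ with $\Pi_V\xi\ne0$. By (6), at most $n(n+1)^3<K/2$ shifts are bad.

Consider a copy whose shift is not bad. If its stages before $j$ are correct and $h_j>0$, then Proposition 2 gives $w_j=\Pi_{V_j}\xi$ with $V_j\in\mathcal S$. So step 1 succeeds, and stage $j$ is correct too. By induction, the copy outputs $f(x)$.

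More than half of the $K$ outputs thus equal $f(x)$, and so does their median. A sorting network computes the median with $O(K^2)$ minima and maxima. The entire chain is single-valued, including the copies with bad shifts. It is constructed in polynomial time and does not depend on $x$. □

We now return to (BQP). Let $N$ be the matrix whose rows $N_i$ are those of $B$, $-B$, $Q$ and $-Q$, and define

$$f_i(x):=\max\{N_iy\mid y\in\mathcal R(x)\}.$$

**Proposition 3.** *Assume A1 and A2. The graph of $\mathcal R$ over $\mathcal X$ is compact, and*

$$\mathcal R(x)=\{y\mid N_iy\le f_i(x)\text{ for all }i\}\qquad(x\in\mathcal X).\tag{11}$$

*Each $f_i$ satisfies (a) and (b) of Theorem 3.*

*Proof.* Let $\bar y\in\mathcal R(x)$ and $\bar c:=Q\bar y+Cx+d$. The follower's objective at $y$ exceeds its minimum by $\bar c^\top(y-\bar y)+\frac12\|y-\bar y\|_Q^2$. Both terms are non-negative on $\mathcal P(x)$. This gives the known description [Mangasarian, 1988]

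$$\mathcal R(x)=\{y\in\mathcal P(x)\mid\bar c^\top y=\bar c^\top\bar y,\ Qy=Q\bar y\}.\tag{12}$$

The first equation defines a face of $\mathcal P(x)$, so it can be replaced by making some rows of $B$ tight. Thus $\mathcal R(x)$ is described by inequalities whose normals are rows of $N$. This proves (11).

For a set $J$ of rows of $B$, let $\mathcal Z_J(x)$ consist of the pairs $(y,\lambda)$ satisfying

$$y\in\mathcal P(x),\qquad\lambda\ge0,\qquad Qy+Cx+d+B^\top\lambda=0,\tag{13}$$

for which the rows in $J$ are tight and $\lambda$ vanishes outside $J$. By the KKT conditions, $\mathcal R(x)$ is the union of the projections of these polyhedra. Their constraints are jointly linear in $(x,y,\lambda)$, so the graph of $\mathcal R$ is a finite union of polyhedra. It is bounded by A1 and A2, and hence compact.

Given a rational $x$, compute $\bar y$ in polynomial time [Kozlov et al., 1980]. Maximize $N_iy$ over (12), and let $J$ be the set of rows that are tight at the maximizer. The maximum of $N_iy$ over $\mathcal Z_J(x)$ then equals $f_i(x)$. This polyhedron is pointed, because $y$ is bounded and $\lambda\ge0$.

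Compute an optimal vertex and a non-singular square subsystem that defines it. The matrix of the subsystem consists of entries of the data, zeros and ones, and its right-hand side is affine in $x$. Inverting it gives $f_i(x)=g^\top(x,1)$. By Cramer's rule, the height of $g$ is at most a number $H$ of polynomial encoding length that is computed from the data alone. □

*Proof of Theorem 1.* The optimal set of an LP is Lipschitz continuous in the right-hand side wherever it is non-empty [Mangasarian and Shiau, 1987]. The same then holds for its projections, so continuity is necessary in (i).

Conversely, suppose that $\mathcal R$ is continuous. Then every $f_i$ is continuous. By Proposition 3 and Theorem 3, we obtain in polynomial time a single-valued chain that computes all $f_i(x)$. Append the LP with objective zero and constraints $N_iy\le f_i(x)$ for all $i$. By (11), its optimal set is $\mathcal R(x)$, which is non-empty and bounded. Lemma 1 yields a linear follower whose optimal solutions are exactly the runs of this chain. This gives (1), and proves (i) and (ii).

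For (iii), suppose that the columns of $C$ lie in the range of $Q$. Then so does $\bar c-d$, and (12) becomes

$$\mathcal R(x)=\{y\in\mathcal P(x)\mid d^\top y=d^\top\bar y,\ Qy=Q\bar y\}.$$

The map $x\mapsto(d^\top\bar y,Q\bar y)$ is single-valued and has a compact graph, so it is continuous. Thus $\mathcal R(x)$ is the non-empty solution set of a linear system with a fixed matrix and a continuous right-hand side. By the error bound of Hoffman [1952], $\mathcal R$ is continuous. □

The same argument covers several followers who play a monotone affine game.

**Corollary 1.** *Assume A1 and A2. Let $Q$ be a rational matrix, not necessarily symmetric, with $Q+Q^\top\succeq0$. Let $\mathcal R(x)$ be the set of $y\in\mathcal P(x)$ with $(Qy+Cx+d)^\top(\hat y-y)\ge0$ for all $\hat y\in\mathcal P(x)$. Let $E$ be a rational matrix such that $E\mathcal R(x)$ is a singleton for every $x\in\mathcal X$. Then a linear follower that reproduces $x\mapsto E\mathcal R(x)$ can be computed in polynomial time.*

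*Proof.* The set $\mathcal R(x)$ is again the union of the projections of the $\mathcal Z_J(x)$. Hence $x\mapsto E\mathcal R(x)$ has a compact graph and is continuous.

On the polyhedron (13), the complementarity gap $\lambda^\top(b_2-A_2x-By)$ equals

$$\lambda^\top(b_2-A_2x)+y^\top(Qy+Cx+d).$$

For fixed $x$, this is a convex quadratic function, and its minimum over (13) is zero. For rational $x$, a minimizer yields a non-empty $\mathcal Z_J(x)$ in polynomial time. A vertex of this polyhedron supplies the vector required in (b) for each coordinate of $Ey$, as in Proposition 3. Now apply Theorem 3 and Lemma 1. □

## 4 Concluding remarks

Under A1 and A2, a convex quadratic follower with a continuous reaction is, from the leader's point of view, a linear follower of polynomial size. The reformulation keeps the leader's objective at every point of $\mathcal X$. For linear $\Phi$, any question that depends only on this function, such as finding a local optimum, therefore has the same complexity in the two models up to polynomial factors. This remains true when the number of leader's variables is fixed.

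The results are structural, and we do not propose them as a numerical method. The polynomial in Theorem 1 has high degree. Even in Theorem 2, the objective weights from Lemma 1 are exponentially large, although their encoding length is polynomial.

Two questions remain open. The first is whether the construction of Section 2.3 extends to general constraints without lattice reduction. The second is whether the number of auxiliary variables can be bounded by a polynomial in the dimensions alone, with no dependence on the encoding length or the condition number.

## References

A. Basu, C. T. Ryan, and S. Sankaranarayanan. Mixed-integer bilevel representability. *Mathematical Programming*, 185:163–197, 2021.

B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84:869–912, 2022.

A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 38:3–20, 2002.

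A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

S. Dempe and J. Dutta. Is bilevel programming a special case of a mathematical program with complementarity constraints? *Mathematical Programming*, 131:37–48, 2012.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

F. Granot and J. Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm. *Mathematical Programming*, 46:225–236, 1990.

A. B. Hempel, P. J. Goulart, and J. Lygeros. Every continuous piecewise affine function can be obtained by solving a parametric linear program. In *European Control Conference*, 2013.

C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

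C. Hertrich and L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. *Mathematical Programming*, 2024. arXiv:2102.06635.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53:5465–5506, 2021.

O. L. Mangasarian. Linear complementarity problems solvable by a single linear program. *Mathematical Programming*, 10:263–270, 1976.

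O. L. Mangasarian. A simple characterization of solution sets of convex programs. *Operations Research Letters*, 7:21–26, 1988.

O. L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization*, 25:583–595, 1987.

F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *Journal of the ACM*, 31:668–676, 1984.

J.-S. Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. *Mathematics of Operations Research*, 12:474–484, 1987.

O. A. Prokopyev and T. K. Ralphs. On the complexity of finding locally optimal solutions in bilevel linear optimization. COR@L Technical Report 24T-015-R1, Lehigh University, 2025.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

N. Sugishita and M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025 (revised version).

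É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[VEF] Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
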